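# A short local convergence analysis of a regularization method for constrained nonlinear least squares

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the superlinear convergence theorem of Orban and Siqueira (2019) for equality-constrained nonlinear least squares. We consider a convergent run in which, eventually, the dual regularization parameter equals the optimality residual and the primal one vanishes. Second derivatives are locally Lipschitz. The Hessian approximations are bounded, uniformly positive definite on the nullspace of the limiting constraint Jacobian, and satisfy a Dennis-Moré condition. If the limiting multiplier is noncritical, in particular under second-order sufficiency, then full steps are eventually accepted and convergence is superlinear, with no constraint qualification. The proof applies one elementary inequality twice and sums a geometric series. Second-order sufficiency is announced in the original abstract but is missing from the formal statement. It is automatic with exact Hessians. With approximate Hessians, we show that the statement as printed is false, and that under its hypotheses its conclusions hold exactly when the primal error is bounded by a multiple of the residual.

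**Keywords:** Constrained nonlinear least squares, stabilized SQP, degenerate constraints, Dennis-Moré condition, critical multiplier

## 1 Introduction

We revisit the local convergence of the method of Orban and Siqueira (2019) for

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \tfrac12\|F(x)\|^2\quad\text{subject to } c(x)=0,\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^p$ and $c:\mathbb R^n\to\mathbb R^m$ have locally Lipschitz second derivatives. We refer to their paper as *the report*. Its main local result is Theorem 6, together with the estimates of Theorems 4 and 5. It concerns a convergent run with suitable regularization parameters and Hessian approximations. It asserts that full steps are eventually accepted and that the error is of the order of the optimality residual, which vanishes superlinearly. No constraint qualification is imposed. The report imports the difficult parts of the proof from Arreckx and Orban (2018).

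Our proof uses only linear algebra and Taylor's formula. We freeze the constraint Jacobian at the solution and prove one inequality for the resulting saddle-point operator. Applied to the error, it bounds the primal error by the residual. Applied to the step, it bounds all but one component of the step, and that component can be read from the linearized constraints. The remaining assertions follow by summing the steps.

One hypothesis requires care. The abstract of the report assumes second-order sufficiency, whereas the formal statement imposes positivity only on the Hessian *approximations*. With exact Hessians this makes no difference, and we prove the statement as printed. With approximate Hessians, the printed statement is false, as we show in Section 4. In that case we prove it under noncriticality of the limiting multiplier, which is weaker than the condition in the abstract. More precisely, under the printed hypotheses, the conclusions hold if and only if the primal error is at most a constant times the residual. Our Theorem 3 therefore covers every run for which the printed statement is true. It also dispenses with the report's conditions on the acceptance tolerances. The global convergence results of the report are neither used nor reproved.

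### Related research

The local iteration is a form of the stabilized SQP method of Wright (1998). Hager (1999) removes the constraint qualification from its analysis, Fernández and Solodov (2010) require only second-order sufficiency, and Fernández (2013) treats quasi-Newton updates under that condition.

The closest analyses concern equality constraints. Wright (2005) combines a primal-dual error bound with block elimination in the coordinates of a singular value decomposition of the limiting Jacobian. Izmailov and Solodov (2012) assume only noncriticality. They establish a primal-dual error bound, a nonsingularity lemma and a step estimate, and then invoke the framework of Fischer (2002). Hang and Sarabi (2026) use the same framework for composite problems.

Wu et al. (2026, Proposition 2.1) show that a primal error bound suffices for the step estimate when Hessians are exact and the step is already known to end near the solution. They obtain solvability from the results of Fernández and Solodov (2010) and Izmailov and Solodov (2012).

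Our ingredients have precedents. Lemma 1 is the classical nullspace argument for saddle-point systems. Lemma 2 is the primal half of a known error bound (Hager and Gowda, 1999; Izmailov and Solodov, 2012). The separate treatment of the dual step along the nullspace of the transposed Jacobian is the idea behind the decomposition of Wright (2005). The simplification is that one inequality yields the error bound, the step estimate and nonsingularity. No perturbed matrix is inverted, no subsequence is extracted, and no abstract convergence theorem is needed. The dual error bound is obtained at the end as a consequence.

### Notation

Norms are Euclidean unless marked otherwise, and $A(x)$ and $B(x)$ are the Jacobians of $F$ and $c$. We abbreviate $A_k:=A(x_k)$ and $B_k:=B(x_k)$. The symbols $O$ and $o$ refer to norms when applied to vectors or matrices, and their constants do not depend on $k$. We write $\Theta$ for a two-sided bound.

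## 2 The regularized method

Let $L(x,y):=\frac12\|F(x)\|^2-y^Tc(x)$. The method carries an estimate $r$ of $F(x)$ and works with $w=(x,r,y)$. Define

$$G(w):=\begin{bmatrix}A(x)^Tr-B(x)^Ty\\ F(x)-r\\ c(x)\end{bmatrix},\qquad H(w):=\sum_{i=1}^p r_i\nabla^2F_i(x)-\sum_{i=1}^m y_i\nabla^2c_i(x).$$

The residual $\|G(w)\|_*$ is the sum of the norms of the three blocks of $G(w)$. It vanishes exactly when $r=F(x)$ and $(x,y)$ is a KKT pair of (1).

Given a symmetric approximation $H_k$ of $H(w_k)$ and parameters $\rho_k\ge0$ and $\delta_k>0$, the step $\Delta w=(\Delta x,\Delta r,\Delta y)$ at iteration $k$ solves

$$\begin{bmatrix}H_k+\rho_kI&A_k^T&-B_k^T\\ A_k&-I&0\\ B_k&0&\delta_kI\end{bmatrix}\begin{bmatrix}\Delta x\\ \Delta r\\ \Delta y\end{bmatrix}=-G(w_k).\tag{2}$$

Put $M_k:=H_k+A_k^TA_k$ and $g_k:=\nabla_xL(x_k,y_k)$. When $\rho_k=0$, substituting $\Delta r=A_k\Delta x+F(x_k)-r_k$ reduces (2) to

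$$M_k\Delta x-B_k^T\Delta y=-g_k,\qquad B_k\Delta x+\delta_k\Delta y=-c(x_k).\tag{3}$$

### 2.1 Algorithm

Fix $\theta\in(0,1)$ and tolerances $\epsilon_k>0$. The trial point $\hat w_k:=w_k+\Delta w$ becomes $w_{k+1}$ if it passes the test

$$\|G(w)\|_*\le\theta\|G(w_k)\|_*+\epsilon_k.\tag{4}$$

Otherwise, inner iterations look for another point that passes (4). Their details matter only in Section 4. Starting from $x_k$, they perform Armijo linesearches, with constant $\gamma_A$, on

$$\phi_k(x):=L(x,y_k)+\tfrac12\delta_k^{-1}\|c(x)\|^2.$$

At the $j$-th inner iterate $x$, the direction is $d=-W^{-1}\nabla\phi_k(x)$, where

$$W:=H_{k,j}+\rho_{k,j}I+A(x)^TA(x)+\delta_k^{-1}B(x)^TB(x).$$

Each new inner iterate $x$ supplies the candidate $(x,F(x),y_k-c(x)/\delta_k)$, whose residual is $\|\nabla\phi_k(x)\|+\|c(x)\|$. The first candidate to pass (4) is $w_{k+1}$. The inner iterations may also reduce the penalty parameter, but only at a point where $\|c(x)\|>\theta\|c(x_k)\|+\frac12\epsilon_k$.

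## 3 Local convergence

The following are Assumptions 3 to 7 of the report, together with the requirement $\rho_k=0$ from its Theorem 6.

**Assumption 1** *The iterates converge to $w^*=(x^*,F(x^*),y^*)$, where $(x^*,y^*)$ is a KKT pair of (1).*

**Assumption 2** *The second derivatives of $F$ and $c$ exist and are locally Lipschitz.*

**Assumption 3** *For all large $k$, $\delta_k=\|G(w_k)\|_*$ and $\rho_k=0$.*

**Assumption 4** *The sequence $\{H_k\}$ is bounded, and there is $\eta>0$ such that $z^TM_kz\ge\eta\|z\|^2$ for all $z\in\operatorname{Null}(B(x^*))$ and all large $k$.*

The report distinguishes three levels of accuracy for $H_k$, the first of which is a condition of the type of Dennis and Moré (1977):

- **(a)** $(H(w_k)-H_k)\Delta x=o(\|\Delta x\|)$;
- **(b)** $(H(w_k)-H_k)\Delta x=O(\|\Delta x\|^{1+\beta})$ for some $\beta\in(0,1]$;
- **(c)** $H_k=H(w_k)$ for all large $k$.

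Let $\mathcal Y$ be the affine set of multipliers at $x^*$, and let $\mathcal S:=\{x^*\}\times\{F(x^*)\}\times\mathcal Y$. The report leaves the middle factor implicit. Write

$$e_k:=x_k-x^*,\qquad B_*:=B(x^*),\qquad M_*:=\nabla^2_{xx}L(x^*,y^*)=H(w^*)+A(x^*)^TA(x^*).$$

Assumptions 1 to 3 give $\delta_k\to0$ and

$$g_k=O(\delta_k),\qquad c(x_k)=O(\delta_k),\qquad c(x_k)=B_*e_k+O(\|e_k\|^2),\tag{5}$$

where the first estimate follows from $g_k=(A_k^Tr_k-B_k^Ty_k)+A_k^T(F(x_k)-r_k)$.

Let $Z$ and $P$ be the orthogonal projectors onto $\operatorname{Null}(B_*)$ and $\operatorname{Null}(B_*^T)$, so that $ZB_*^T=0$ and $PB_*=0$. We call a matrix $M$ *$\eta$-regular* if

$$\|ZMz\|\ge\eta\|z\|\quad\text{for all } z\in\operatorname{Null}(B_*).$$

Since $z^TMz=z^TZMz$ on that subspace, Assumption 4 makes $M_k$ $\eta$-regular for all large $k$.

The multiplier $y^*$ is *noncritical* if no nonzero $z\in\operatorname{Null}(B_*)$ has $M_*z\in\operatorname{Range}(B_*^T)$. Equivalently, $M_*$ is $\eta_*$-regular for some $\eta_*>0$. This holds under the second-order sufficient condition, which states that $M_*$ is positive definite on $\operatorname{Null}(B_*)$.

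The whole analysis rests on the next inequality.

**Lemma 1** *Let $M$ be $\eta$-regular with $\|M\|\le\kappa$. There is a constant $C$, depending only on $\eta$, $\kappa$ and $B_*$, such that for all $u\in\mathbb R^n$ and $v\in\mathbb R^m$,*

$$\|u\|+\|v-Pv\|\le C\big(\|Mu-B_*^Tv\|+\|B_*u\|\big).$$

**Proof.** Let $R$ be the quantity in parentheses and $\mu$ the norm of the pseudoinverse of $B_*$. Then $\|u-Zu\|\le\mu\|B_*u\|\le\mu R$. The identity

$$ZMZu=Z(Mu-B_*^Tv)-ZM(u-Zu)$$

gives $\eta\|Zu\|\le(1+\kappa\mu)R$, so $\|u\|$ is bounded by a multiple of $R$. Finally, $\|v-Pv\|\le\mu\|B_*^Tv\|\le\mu(R+\kappa\|u\|)$. □

We apply the inequality first to the error.

**Lemma 2** *Under Assumptions 1 to 3, if $y^*$ is noncritical, then*

$$e_k=O(\delta_k).\tag{6}$$

**Proof.** Expanding $g_k=\nabla_xL(x_k,y^*)-B_k^T(y_k-y^*)$ about $x^*$ gives

$$M_*e_k-B_*^T(y_k-y^*)=g_k+O(\|w_k-w^*\|\,\|e_k\|).$$

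By (5) and Lemma 1 with $(M,u,v)=(M_*,e_k,y_k-y^*)$, we have $\|e_k\|=O(\delta_k)+o(\|e_k\|)$, which implies (6). □

We apply it next to the step.

**Theorem 1** *Under Assumptions 1 to 4 and (6), the matrix of (2) is nonsingular for all large $k$, and $\Delta w=O(\delta_k)$.*

**Proof.** Let $s:=\|\Delta x\|+\|\Delta y\|$ and $E_k:=B_k-B_*$. By (6), $E_k=O(\delta_k)$. Using (5), rewrite (3) as

$$\begin{aligned}M_k\Delta x-B_*^T\Delta y&=-g_k+E_k^T\Delta y&&=O(\delta_k+\delta_ks),\\ B_*\Delta x&=-c(x_k)-E_k\Delta x-\delta_k\Delta y&&=O(\delta_k+\delta_ks).\end{aligned}\tag{7}$$

Lemma 1 yields $\|\Delta x\|+\|\Delta y-P\Delta y\|=O(\delta_k+\delta_ks)$.

To bound $P\Delta y$, multiply the second equation of (7) by $P$. Because $PB_*=0$, (5) and (6) give

$$\delta_kP\Delta y=-P\big(c(x_k)-B_*e_k\big)-PE_k\Delta x=O(\delta_k^2+\delta_k\|\Delta x\|).$$

Thus $P\Delta y$ is also $O(\delta_k+\delta_ks)$, and so is $s$. Since $\delta_k\to0$, we conclude that $s=O(\delta_k)$. Then $\Delta r=A_k\Delta x+F(x_k)-r_k=O(\delta_k)$.

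For a solution of the homogeneous system, the same estimates give $s=O(\delta_ks)$. Hence $s=0$ and $\Delta r=0$ for large $k$. □

The residual at the trial point now follows from a Taylor expansion, as in the report.

**Theorem 2** *Under Assumptions 1 to 4 and (6), $\delta_k^+:=\|G(\hat w_k)\|_*$ is $o(\delta_k)$ in case (a), $O(\delta_k^{1+\beta})$ in case (b), and $O(\delta_k^2)$ in case (c).*

**Proof.** The Jacobian of $G$ is locally Lipschitz. At $w_k$, it equals the matrix of (2) with $H(w_k)$ in place of $H_k$ and with $\rho_k=\delta_k=0$. Therefore,

$$G(\hat w_k)=\begin{bmatrix}(H(w_k)-H_k)\Delta x\\0\\-\delta_k\Delta y\end{bmatrix}+O(\|\Delta w\|^2).$$

Each case follows from $\Delta w=O(\delta_k)$. □

We arrive at the main result.

**Theorem 3** *Let Assumptions 1 to 4 and one of (a), (b), (c) hold. In cases (a) and (b), suppose also that $y^*$ is noncritical, or merely that (6) holds. Then, for any tolerances $\epsilon_k>0$,*

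1. *$w_{k+1}=\hat w_k$ for all large $k$;*
2. *$\operatorname{dist}(w_k,\mathcal S)=\Theta(\delta_k)$;*
3. *$\|w_k-w^*\|=\Theta(\delta_k)$;*
4. *$\delta_k$, $\operatorname{dist}(w_k,\mathcal S)$ and $\|w_k-w^*\|$ tend to zero Q-superlinearly in case (a), with Q-order at least $1+\beta$ in case (b), and Q-quadratically in case (c).*

*Conversely, each of assertions 2 and 3 implies (6).*

**Proof.** In case (c), $M_k\to M_*$, so Assumption 4 implies second-order sufficiency. By Lemma 2, (6) therefore holds in every case.

Theorem 2 gives $\delta_k^+\le\theta\delta_k$ for large $k$. Thus $\hat w_k$ passes (4), which proves assertion 1, and $\delta_{k+1}=\delta_k^+\le\theta\delta_k$. By Theorem 1, there is a constant $C$ such that, for large $k$,

$$\operatorname{dist}(w_k,\mathcal S)\le\|w_k-w^*\|\le\sum_{j\ge k}\|w_{j+1}-w_j\|\le C\sum_{j\ge k}\delta_j\le\frac{C\,\delta_k}{1-\theta}.$$

On the other hand, $G$ vanishes on $\mathcal S$ and is Lipschitz near $w^*$, and the projection of $w_k$ onto $\mathcal S$ tends to $w^*$. Hence $\delta_k=O(\operatorname{dist}(w_k,\mathcal S))$. This proves assertions 2 and 3, and assertion 4 follows from Theorem 2.

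The converse holds because $\|e_k\|\le\operatorname{dist}(w_k,\mathcal S)\le\|w_k-w^*\|$. □

Theorems 1 to 3 give the conclusions of Theorems 4 to 6 of the report, respectively.

The additional hypothesis in cases (a) and (b) can be dropped in several common situations. If $H_k-H(w_k)\to0$, Assumption 4 again implies second-order sufficiency. If $B_*$ has full row rank or $c$ is affine, then $P\Delta y=0$. In that case, (7) and Lemma 1 give $s=O(\delta_k)+o(s)$ from $E_k\to0$ alone, and the rest of the argument makes no use of (6).

## 4 Convergence to a critical multiplier

This section is not part of the proof of Theorem 3. It shows that the additional hypothesis in cases (a) and (b) cannot be dropped in general.

Write $x=(a,b)$ and consider

$$F(x)=(a^5,\,b),\qquad c(x)=a^{10}+a^7b.$$

The unique global minimizer is $x^*=0$. There $B_*=0$, every $y$ is a multiplier, and $M_*=\operatorname{diag}(0,1)$, so every multiplier is critical.

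We run the algorithm with

$$H_k=H_{k,j}=\operatorname{diag}(1,0),\quad\rho_k=\rho_{k,j}=0,\quad\delta_k=\|G(w_k)\|_*,\quad\theta=\gamma_A=\tfrac14,\quad\epsilon_k=\tfrac14\delta_k.$$

The linesearch tries the unit step first, and the starting point is $x_0=(a_0,0)$, $r_0=F(x_0)$, $y_0=0$. The threshold in (4) is $\delta_k/2$.

These tolerances meet the requirements of the report's Theorem 6, namely $\epsilon_k=\Omega(\delta_k)$ in case (a) and $\delta_k^{1+\beta}=o(\epsilon_k)$ in case (b). Moreover, $W\succeq I$ and the inner iterates will be bounded, so the assumptions of the report's global analysis hold as well.

**Theorem 4** *For all sufficiently small $a_0>0$, this run satisfies Assumptions 1 to 4, condition (a), and condition (b) with $\beta=1/8$. However, every trial point $\hat w_k$ is rejected, $\|e_k\|=\Theta(\delta_k^{1/9})$, and $\delta_{k+1}/\delta_k\to1/2$.*

**Proof.** Assumptions 2 and 3 are clear, and Assumption 4 holds because $M_k\succeq I$. We prove by induction that

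$$r_k=F(x_k),\qquad0<a_k\le a_0,\qquad|b_k-y_ka_k^7|\le a_k^9,\qquad|y_k|\le\tfrac1{10}.\tag{8}$$

This is true for $k=0$. Assume it up to index $k$, and set $t:=a_k$, $\delta:=\delta_k$, $\phi:=\phi_k$ and $\sigma:=5-10y_k\in[4,6]$. All constants below are absolute, and the estimates hold once $a_0$ is small enough.

We have

$$\nabla_xL(x,y)=\big((5-10y)a^9-7ya^6b,\ \ b-ya^7\big).$$

By (8), $b_k=O(t^7)$ and $c(x_k)=t^{10}+O(t^{14})$. The first entry of $g_k$ is $\sigma t^9+O(t^{13})$, and the second is at most $t^9$ in absolute value. Hence

$$\sigma t^9\le\delta\le1.1\,\sigma t^9.\tag{9}$$

On the box $\mathcal B:=\{0\le a\le t,\ |b|\le t^5\}$, we have $c=O(t^{10})$, $B=O(t^7)$ and $\nabla^2c=O(t^6)$. Since $\nabla\phi(x)=\nabla_xL(x,y_k-c(x)/\delta)$, it follows that, on $\mathcal B$,

$$\begin{gathered}\nabla\phi=\big(\sigma a^9+O(t^{10}),\ b+O(t^7)\big),\qquad\nabla^2\phi=\operatorname{diag}(0,1)+O(t^5),\\ W=I+O(t^5),\qquad d=-W^{-1}\nabla\phi=-\nabla\phi+O(t^{10}).\end{gathered}\tag{10}$$

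*The trial point.* Eliminating $\Delta y$ from (3) shows that $\Delta x$ is the direction $d$ at $x_k$. The second entry of $\nabla\phi(x_k)$ is

$$(b_k-y_kt^7)+t^7c(x_k)/\delta=\Theta(t^8).$$

By (10), $\Delta a=O(t^9)$ and $|\Delta b|=\Theta(t^8)$. As $H(w_k)=O(t^6)$, we obtain

$$(H(w_k)-H_k)\Delta x=O(t^{14})-(\Delta a,0)=O(t^9)=O(\|\Delta x\|^{9/8}).\tag{11}$$

Furthermore, $\Delta y=-(c(x_k)+B_k\Delta x)/\delta=O(t)$, and the first entry of $\hat r$ is $\hat r_1=t^5+5t^4\Delta a$. The first entry of $G(\hat w_k)$ is therefore

$$5\hat a^4\hat r_1-\hat y\,(10\hat a^9+7\hat a^6\hat b)=\sigma t^9+O(t^{10}).$$

By (9) this exceeds $\delta/2$, so $\hat w_k$ is rejected.

*The inner iterations.* Let $x\in\mathcal B$ with $a\ge t/2$, and put $x^+:=x+d$. By (10), $a-a^+=\Theta(t^9)$ is positive and $b^+=O(t^7)$, so $x^+\in\mathcal B$. Since $\|d\|^2\le d^TWd=-\nabla\phi(x)^Td$, Taylor's formula gives

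$$\phi(x^+)-\phi(x)\le\nabla\phi(x)^Td+\tfrac34\|d\|^2\le\tfrac14\nabla\phi(x)^Td,$$

and the unit step is accepted. The penalty parameter is not reduced, because $|c(x^+)|=O(t^{10})<\epsilon_k/2$.

By (10) and $d=O(t^5)$,

$$\partial_b\phi(x^+)=\partial_b\phi(x)+d_2+O(t^5\|d\|)=O(t^{10}).\tag{12}$$

The candidate at $x^+$ thus has residual $\sigma(a^+)^9+O(t^{10})$.

As long as the candidates fail (4), we have $\sigma a^9\ge\delta/2-O(t^{10})$. This implies $a\ge t/2$, so the preceding estimates continue to apply. Each step lowers $a$ by $\Theta(t^9)$ and $\sigma a^9$ by $O(t^{17})$. The inner iterations therefore terminate, with

$$\sigma a_{k+1}^9=\delta/2+O(t^{10}),\qquad\delta_{k+1}=\delta/2+O(t^{10}).\tag{13}$$

*Closing the induction.* By (9) and (13), $\frac13t^9\le a_{k+1}^9\le\frac23t^9$. By (12),

$$|b_{k+1}-y_{k+1}a_{k+1}^7|=|\partial_b\phi(x_{k+1})|=O(t^{10})\le a_{k+1}^9.$$

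Finally, $y_{k+1}-y_k=-c(x_{k+1})/\delta=O(a_k)$. The $a_j$ decrease geometrically, so $|y_{k+1}|=O(a_0)\le1/10$. This proves (8) at $k+1$.

It follows that $x_k\to0$ and that $\{y_k\}$ converges, which is Assumption 1. Conditions (a) and (b) follow from (11), and the two asymptotic claims follow from (8), (9) and (13). □

All three conclusions of the report's Theorem 6 fail on this run. So do those of its Theorem 4, since $\|\Delta x\|=\Theta(\delta_k^{8/9})$, and of the first two cases of its Theorem 5. The Dennis-Moré condition tests $H_k$ only along the step. Here the trial step is almost parallel to the $b$ axis, while the error lies almost entirely along the $a$ axis, where the true Hessian degenerates.

## 5 Discussion

We assumed convergence of the iterates because the report does. When $y^*$ is noncritical, it is enough that $w^*$ be a limit point. Indeed, the proofs of Lemma 2 and Theorems 1 and 2 use convergence only to place $w_k$ in a small ball $U$ about $w^*$. For large $k$ with $w_k\in U$, they give an accepted step with $\|\Delta w\|\le C\delta_k$ and $\delta_{k+1}\le\theta\delta_k$. Choose such a $k$ for which the ball of radius $C\delta_k/(1-\theta)$ about $w_k$ lies in $U$. By induction, all later iterates remain in $U$ and the steps are summable, so $w_k\to w^*$.

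Positivity in Assumption 4 entered only through $\eta$-regularity. The least-squares structure entered only through the elimination of $\Delta r$. The argument therefore carries over to stabilized SQP for equality constraints and any objective with locally Lipschitz second derivatives.

Our remarks on the printed hypotheses concern the February 2019 report. We make no claim about the wording of its later journal version.
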